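# On the dominance of dense over sparse order in composite spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When dense and sparse couplings on the same Ising spins favour different orders, the dense order has been observed to prevail. We establish limits to this rule. Consider two unaligned ferromagnets, one fully connected and one on an Erdős–Rényi graph, with a common critical temperature $T_c$. For bounded sparse couplings whose summed squares per site tend to zero, dense order prevails between $T_*\approx0.651\,T_c$ and $T_c$, whatever the bond distribution. The constant is optimal: uniform bonds of large connectivity give sparse order below $T_*$. If a small proportion of antiferromagnetic bonds is allowed, the two orders can be prescribed on any two disjoint compact subsets of $(0,T_c)$. Finally, for two partially aligned ferromagnets at zero field, we construct a single ensemble of finite connectivity whose order changes infinitely often on cooling. Its magnetisation has no zero temperature limit.

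## 1. Introduction

Mean field models are usually built either on a complete graph with weak couplings or on a sparse graph with strong ones. Raymond and Saad [1] superposed the two and studied the resulting composite systems by the replica method (see also [2, 3]). Among the trends which they suggested might generalise, the first is that order induced by the dense couplings wins against order induced by the sparse ones. For competition with a spin glass they noted that exceptions can be devised. For two unaligned ferromagnets, their population dynamics at connectivity two showed a marginal advantage for the dense alignment. They left the low temperature limit open.

The closest later work that we know of is by Sasaki [4]. One pattern is stored on a complete graph and another on a sparse regular graph, and the weights are chosen so that the recalled pattern changes once on cooling. The possibility of a single reversal is therefore not new.

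We ask how far below the transition the dominance rule can be extended, and whether any rule holds beyond that point. For weak ferromagnetic bonds the first question has a sharp answer which does not depend on the bond distribution. The second has a negative answer. Reversals can be placed at will, and a single system can have infinitely many.

Failure of convergence as $T\to0$ is known for specially designed interactions between continuous spins [5] and in symbolic dynamics [6, 7], where transitions at prescribed temperatures have also been constructed [8]. From that literature we borrow the scheme of favouring two states alternately on successively finer energy scales. Here the spins are Ising variables and the sparse pair couplings are independent and identically distributed, so the hierarchy has to be encoded in one bond distribution.

Section 2 defines the model and states the results. Section 3 computes the free energy difference between the two orders, and section 4 applies it to unaligned systems. Section 5 contains the low temperature construction, and section 6 concludes. Two technical steps are given in appendices.

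## 2. The model

### 2.1. Definition of the ensemble

We use the ensemble of [1] with no external fields and no dense spin glass component. For $\sigma\in\{\pm1\}^N$,

$$
\mathcal H(\sigma)=-\frac{J_0N}{2}\bar m^2-\sum_{e=(i,j)}x_e\sigma_i\sigma_j,\qquad m=\frac1N\sum_i\sigma_i,\qquad \bar m=\frac1N\sum_i b_i\sigma_i. \tag{1}
$$

The signs $b_i$ are independent with mean $\bar b$. The bonds $e$ form a random graph of mean connectivity $\rho$, and their strengths $x_e$ are independent with a law $\phi$ of bounded support. The mixing parameter $\gamma$ of [1] is absorbed into the couplings. We write

$$
\nu=\rho\phi,\qquad v=\int x^2\,d\nu(x),\qquad \beta=1/T .
$$

It is convenient to take a Poisson number of bonds, of mean $\rho N/2$, with independent uniform endpoints. This graph can be coupled to the Erdős–Rényi graph so that the expected number of differing bonds is bounded. Our theorems come from exponentially small Gibbs weights, and so hold in both ensembles.

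Gibbs averages are written $\langle\cdot\rangle$ and disorder averages $\mathbb E$. A property holds *at equilibrium* if its averaged Gibbs probability tends to one as $N\to\infty$ at fixed $T$.

### 2.2. Critical mixing and statement of results

For $\bar b=0$, the criteria of [1] for dense and sparse order are $\beta J_0>1$ and $\int\tanh(\beta x)\,d\nu>1$. At critical mixing the two thresholds coincide. Taking this temperature as the unit gives

$$
\bar b=0,\qquad J_0=1,\qquad \int\tanh x\,d\nu(x)=1. \tag{2}
$$

For $T<1$ let $m_0$ be the positive root of $m_0=\tanh\beta m_0$, and put $M=m_0^2$. The order is *sparse to accuracy $\kappa$* if $\big||m|-m_0\big|\le\kappa$ and $|\bar m|\le\kappa$ at equilibrium. It is *dense to accuracy $\kappa$* if the same holds with $m$ and $\bar m$ exchanged.

Define $T_*$ as the solution in $(0,1)$ of

$$
T^2+m_0(T)^4=1. \tag{3}
$$

We show in section 4.1 that it is unique. Numerically, $T_*\approx0.651$.

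**Theorem 1.** *Assume (2) and let $\kappa>0$.*

*(a) For every $L>0$ and compact $A\subset(T_*,1)$ there is $v_0>0$ with the following property. If $\nu$ is carried by $(0,L]$ and $v<v_0$, the order is dense to accuracy $\kappa$ at every $T\in A$.*

*(b) Let $B\subset(0,T_*)$ be compact. If all bonds have strength $\operatorname{atanh}(1/\rho)$ and $\rho$ is large enough, the order is sparse to accuracy $\kappa$ at every $T\in B$.*

**Theorem 2.** *Let $A,B\subset(0,1)$ be disjoint compact sets and let $\kappa>0$. There is an ensemble satisfying (2) whose order, to accuracy $\kappa$, is dense on $A$ and sparse on $B$. Its distribution $\phi$ has finite support and gives probability less than $\kappa$ to negative bonds.*

**Theorem 3.** *Let $\bar b=4/5$. There are $J_0>0$, $\rho<\infty$, an absolutely continuous $\phi$ on $(0,1)$, and temperatures $T_n\downarrow0$ such that at equilibrium*

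$$
|m|\ge0.99,\ \ |\bar m|\le0.81\quad(n\text{ odd}),\qquad\quad |\bar m|\ge0.99,\ \ |m|\le0.81\quad(n\text{ even}).
$$

*The ensemble can be chosen so that $(T_n)$ is a subsequence of any given sequence decreasing to zero.*

### 2.3. Standard tools

With bounded couplings, logarithms of partition functions and maxima of energies have variance $O(N)$, by the Efron–Stein inequality. We call this self-averaging.

Next, the sparse energy is uniformly close to its mean:

$$
\mathbb E\max_\sigma\Big|\sum_e x_e\sigma_i\sigma_j-\frac N2m^2\int x\,d\nu\Big|\le2N\sqrt v. \tag{4}
$$

To see this, replace the mean by an independent copy of the sum. The difference is a sum with independent random signs over a Poisson set of bonds with $\mathbb E\sum x_e^2=Nv$. The maximal inequality for $2^{N+1}$ sub-Gaussian variables gives (4).

Finally, when all $x_e\ge0$, raising the local fields raises the Gibbs measure stochastically [9]. It also raises the pointwise largest and smallest ground states.

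## 3. The free energy difference between the two orders

Assume (2), and condition on a pattern $b$ with $|\sum_i b_i|\le N^{2/3}$. Let $N_\pm$ be the number of sites with $b_i=\pm1$, and let $u_\pm$ be their mean spins. Put

$$
\Omega_S=\{u_+>0,\ u_->0\},\qquad\Omega_D=\{u_+>0,\ u_-<0\},
$$

and let $p_X=N^{-1}\mathbb E\log\sum_{\sigma\in\Omega_X}e^{-\beta\mathcal H(\sigma)}$ for $X=S,D$.

For uniform bonds, $p_S-p_D$ is only of order $\rho^{-2}$, which is far smaller than the error in (4). We therefore compute the difference directly, using a symmetry that cancels the larger terms. Define

$$
K_\beta(x,c)=\operatorname{atanh}(c\tanh\beta x)-\beta c\tanh x. \tag{5}
$$

**Proposition 4.** *Fix $L$ and a compact set of temperatures in $(0,1)$. There is $C$ such that, at these temperatures, every $\nu$ on $[-L,L]$ satisfying (2) with $v$ small enough obeys*

$$
\limsup_{N\to\infty}\Big|p_S-p_D-\frac12\int K_\beta(x,M)\,d\nu\Big|\le Cv^{1/4}\int|x|^3\,d\nu. \tag{6}
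$$

*To accuracy $Cv^{1/4}$, the order is sparse if $\liminf(p_S-p_D)>0$ and dense if $\limsup(p_S-p_D)<0$.*

*Proof.* We interpolate between sparse and dense couplings in the manner of Guerra and Toninelli [10], but exchange only the odd part of $\nu$. Let $\check\nu$ be the reflection of $\nu$ about zero. For $t\in[0,1]$, draw the bonds from

$$
\nu_t=\tfrac{1+t}2\,\nu+\tfrac{1-t}2\,\check\nu,
$$

and add $-(1-t)Nm^2/2$ to (1). Call the result $\mathcal H_t$, and define $p_X(t)$ accordingly. Then $p_X(1)=p_X$.

At $t=0$ the bond law is symmetric. The substitution $\sigma_i\to b_i\sigma_i$, $x_e\to b_ib_jx_e$ preserves this law, exchanges $m$ with $\bar m$, and exchanges $\Omega_S$ with $\Omega_D$. Hence $p_S(0)=p_D(0)$.

Let $i,j$ be independent uniform sites, and let $c_X=\langle\sigma_i\sigma_j\rangle$ in the Gibbs measure of $\mathcal H_t$ restricted to $\Omega_X$. Adding a bond of strength $x$ between $i$ and $j$ multiplies the partition function by $\cosh(\beta x)(1+c_X\tanh\beta x)$. Also $\mathbb E\langle m^2\rangle=\mathbb Ec_X$. Differentiating the Poisson intensity and using (2), we obtain

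$$
p_X'(t)=\frac12\int\mathbb E\operatorname{atanh}(c_X\tanh\beta x)\,d\nu-\frac\beta2\,\mathbb Ec_X=\frac12\int\mathbb EK_\beta(x,c_X)\,d\nu. \tag{7}
$$

The terms linear in $x$ cancel in (5). More precisely, for $|c|\le1$ and $|x|\le L$,

$$
|\partial_cK_\beta(x,c)|=\Big|\frac{\tanh\beta x}{1-c^2\tanh^2\beta x}-\beta\tanh x\Big|\le C|x|^3 .
$$

Appendix A shows that, uniformly in $t$,

$$
\mathbb E|c_S-M|+\mathbb E|c_D-Mb_ib_j|\le Cv^{1/4}+o(1). \tag{8}
$$

Since $K_\beta$ is odd in $c$, we have $\mathbb EK_\beta(x,Mb_ib_j)=K_\beta(x,M)\,\mathbb Eb_ib_j=o(1)$. Integrating (7) gives (6).

Appendix A also shows that $\big||u_\pm|-m_0\big|\le Cv^{1/4}$ at equilibrium. Thus $\sigma$ lies in one of the four sets $\pm\Omega_S,\pm\Omega_D$. By self-averaging and spin reversal symmetry, the sign of $p_S-p_D$ decides which pair carries the measure. Finally, $m=(u_++u_-)/2+o(1)$ and $\bar m=(u_+-u_-)/2+o(1)$. ∎

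## 4. Unaligned couplings, $\bar b=0$

Write $K_\beta(x)=K_\beta(x,M)$. Then $K_\beta(0)=0$ and

$$
K_\beta'(x)=\beta M\left[\frac1{1+(1-M^2)\sinh^2\beta x}-\frac1{1+\sinh^2x}\right]. \tag{9}
$$

In particular,

$$
K_\beta(x)=\tfrac13\beta M\,[1-\beta^2(1-M^2)]\,x^3+O(x^5). \tag{10}
$$

### 4.1. Ferromagnetic bonds: proof of Theorem 1

Since $\beta=\operatorname{atanh}(m_0)/m_0$, the quantity $\beta^2(1-M^2)-1$ has the sign of

$$
g(m_0)=\operatorname{atanh}m_0-\frac{m_0}{\sqrt{1-m_0^4}} .
$$

The derivative $g'$ has the sign of

$$
(1+M)^3(1-M)-(1+M^2)^2=2M(1-M-M^2-M^3).
$$

So $g$ first increases from $g(0)=0$ and then decreases to $-\infty$. It follows that (3) has a unique solution in $(0,1)$, and that $\beta^2(1-M^2)>1$ exactly when $T_*<T<1$.

In that range, $\sinh\beta x\ge\beta\sinh x$ makes (9) strictly negative for every $x>0$. Together with (10) and compactness, this gives $c>0$ such that

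$$
K_\beta(x)\le-cx^3\qquad(T\in A,\ 0<x\le L).
$$

For small $v$ the main term of (6) therefore exceeds the error, which proves (a).

For $T\in B$, equation (10) gives $K_\beta(x)\ge cx^3$ for all small $x>0$. With $x=\operatorname{atanh}(1/\rho)$ we have $v=\rho x^2\to0$ as $\rho\to\infty$, and (b) follows in the same way. ∎

### 4.2. Bonds of both signs: proof of Theorem 2

We first show that the functions $\beta\mapsto K_\beta(x)$, for $x>0$, span a dense subspace of $C(\Lambda)$ for every compact $\Lambda\subset(1,\infty)$.

Otherwise some nonzero signed measure on $\Lambda$ annihilates all of them. Multiply it by $\beta M$ and call the result $\pi$. By (9),

$$
\int\frac{d\pi(\beta)}{1+(1-M^2)\sinh^2\beta x}=\frac{\pi(\Lambda)}{\cosh^2x}\qquad(x>0).
$$

The left side is $o(e^{-2x})$ as $x\to\infty$, so $\pi(\Lambda)=0$. With $z=e^{-2\beta x}$, the integrand for large $x$ is

$$
\frac{4z}{4z+(1-M^2)(1-z)^2}=\sum_{n\ge1}a_n(\beta)\,e^{-2n\beta x},
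$$

where $a_1=4/(1-M^2)$ and $|a_n|\le C^n$ on $\Lambda$.

Push $a_n\pi$ forward by $\beta\mapsto n\beta$ and sum over $n$. The resulting measure has zero Laplace transform for all large arguments, so it vanishes. Let $\beta_0$ be the least point of the support of $\pi$. On $[\beta_0,2\beta_0)$ only $n=1$ contributes, so $\pi$ vanishes there. This contradicts the choice of $\beta_0$.

Now approximate the function equal to $-1$ for $T\in A$ and $+1$ for $T\in B$. Since $K_\beta$ is odd in $x$, we obtain finitely many $w_k>0$ and $x_k\ne0$ such that $\sum_kw_kK_\beta(x_k)$ is below $-1/2$ on $A$ and above $1/2$ on $B$. Take

$$
\nu=\rho_0\delta_\epsilon+\epsilon\sum_kw_k\delta_{x_k},
$$

with $\rho_0\sim1/\epsilon$ fixed by (2). Both $v$ and $\int|x|^3d\nu$ are $O(\epsilon)$, while $\rho_0K_\beta(\epsilon)=O(\epsilon^2)$. By (6), for large $N$,

$$
p_S-p_D=\frac\epsilon2\sum_kw_kK_\beta(x_k)+O(\epsilon^{5/4}).
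$$

The proportion of negative bonds is $O(\epsilon^2)$. Taking $\epsilon$ small proves the theorem. ∎

## 5. A system with no low temperature limit

To prove Theorem 3 we tune $J_0$ so that the two orders have equal ground state energy. Residual entropy then decides between them. We show that an arbitrarily small atom in the bond distribution can give the larger entropy to either order. Spreading the atom over a very short interval removes that entropy at still lower temperatures, and the process can be repeated.

### 5.1. The ensemble

Let $\bar b=4/5$. Call $\nu$ *admissible* if it is the sum of three parts:

- *weak* bonds, of mass $d$, uniform on $[0,2/d]$;
- *strong* bonds, of mass $\eta$, uniform on $[0.70,0.71]$;
- an adjustable part, of mass at most $\eta$, carried by $[0.14,0.35]$.

We choose $\eta$ small and then $d$ large. By (4) and self-averaging, with probability tending to one the weak bonds contribute $Nm^2/2$ to $-\mathcal H$, with uniform error at most $3N/\sqrt d$. The other bonds contribute at most $\eta N$ in absolute value.

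Up to $o(1)$, the pair $(m,\bar m)$ ranges over the parallelogram with vertices $\pm V_S$ and $\pm V_D$, where

$$
V_S=(1,0.8),\qquad V_D=(0.8,1).
$$

The function $(m^2+J_0\bar m^2)/2$ is strictly convex. Hence for $|J_0-1|\le10^{-3}$, and for small enough $\eta$, $1/d$ and $T$, the pair $(m,\bar m)$ lies within $0.005$ of a vertex at equilibrium.

To compare the vertices, introduce the random field ferromagnet

$$
\mathcal H^h(\sigma)=-\sum_ex_e\sigma_i\sigma_j-h\sum_ib_i\sigma_i,\qquad f_N(T,h)=\frac TN\,\mathbb E\log\sum_\sigma e^{-\beta\mathcal H^h(\sigma)},
$$

with $f_N(0,h)$ defined by continuity. Put $I_S=[0.79,0.81]$, $I_D=[0.99,1.01]$ and

$$
F_X(T)=\max_{h\in I_X}\Big[f_N(T,h)-\frac{h^2}{2J_0}\Big].
$$

Gaussian linearisation of the dense term in (1) produces an auxiliary field $h=J_0\bar m+O(N^{-1/2})$. The event $h\in I_X$ has weight $\exp[\beta N(F_X+o(1))]$. Consequently, if $\liminf_N(F_S-F_D)>0$, the equilibrium lies within $0.005$ of $\pm V_S$. The same holds with $S$ and $D$ exchanged.

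For $h\in I_X$, the convex function $m^2/2+h\bar m$ is larger at $V_X$ than at any other vertex, by at least $0.018$. Indeed, its values at $V_S$ and $V_D$ are $0.5+0.8h$ and $0.32+h$.

### 5.2. Coexistence at zero temperature

By Appendix B, $f_N(0,h)$ converges as $N\to\infty$, uniformly for bounded $h$. So $F_D(0)-F_S(0)$ has a limit, which by section 5.1 equals

$$
0.18\,(J_0-1)+O(\eta+d^{-1/2}).
$$

As a function of $1/J_0$, this limit has difference quotients at most $-(0.99^2-0.81^2)/2$. It therefore has a unique zero $J_*(\nu)$ within $10^{-3}$ of one. From now on $J_0=J_*(\nu)$, and we set

$$
\Delta_N(T,\nu)=F_D(T)-F_S(T).
$$

Adding bonds of total mass $\epsilon$ changes $f_N$ by at most $\epsilon$. So does spreading an atom of the adjustable part over an adjacent interval of length $\epsilon$. By the bound on difference quotients, either operation moves $J_*$ by $O(\epsilon)$. Thus, if $\nu'$ is the resulting admissible measure,

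$$
|\Delta_N(T,\nu')-\Delta_N(T,\nu)|\le C_0\epsilon\qquad\text{for all }N\text{ and }T, \tag{11}
$$

where $C_0$ is an absolute constant.

### 5.3. Frozen spins

Fix an admissible $\nu$ with bounded density, whose adjustable part has mass less than $\eta$. In this subsection and the next we study $\mathcal H^h$ for the measure

$$
\nu+\epsilon\delta_a,\qquad a\in\{0.15,\,0.35\},
$$

whose total mass we denote by $\rho$. Bonds drawn from the atom are called *marked*. Define

$$
s_X^+=\limsup_{T\to0}\,\limsup_{N\to\infty}\,\sup_{h\in I_X}\frac{f_N(T,h)-f_N(0,h)}T,
$$

and define $s_X^-$ with lower limits and an infimum. If $\mathrm{Ent}$ denotes entropy under the Gibbs measure, then

$$
\frac1N\,\mathbb E\log\#\{\text{ground states}\}\le\frac{f_N(T,h)-f_N(0,h)}T\le\frac1N\,\mathbb E\,\mathrm{Ent}(\sigma). \tag{12}
$$

A site is *pinned* if the strengths of its bonds sum to at most $0.78$ when $X=S$, or at most $0.98$ when $X=D$. For $h\in I_X$, a pinned spin differs from $b_i$ with probability at most $e^{-0.02/T}$.

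A *cluster* is a connected component of the unmarked bonds. It is *free* if it contains no pinned site. A *bridge* is a cluster which is a path of at least two sites, whose first and last bonds are strong, and which meets exactly two marked bonds, one at each end.

**Lemma 5.** *As $N\to\infty$ and then $T\to0$, the sites outside free clusters contribute zero to $N^{-1}\mathbb E\sum_i\mathrm{Ent}(\sigma_i)$, uniformly in $h\in I_X$. The free clusters which are not bridges contain a limiting fraction $O(\epsilon^3)$ of the sites.*

*Proof.* Given all other couplings, an unmarked bond of strength $x$ has $\langle\sigma_i\sigma_j\rangle=\tanh(\beta x+y)$, where $y$ does not depend on $x$. Integrating over $x$ gives

$$
\mathbb E\sum_{e\text{ unmarked}}\big(1-\langle\sigma_i\sigma_j\rangle^2\big)\le NT\,\Big\|\frac{d\nu}{dx}\Big\|_\infty .
$$

Call a bond *loose* if its summand exceeds $\sqrt T$. There are $O(N\sqrt T)$ loose bonds on average. For fixed $r$, the Cauchy–Schwarz inequality shows that the expected fraction of sites within distance $r$ of a loose bond is $O(T^{1/4})$.

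Let $q_i$ be the probability that two independent Gibbs samples disagree at $i$. Across an unmarked bond which is not loose, $q_i\le q_j+\sqrt T$. A site joined to a pinned site by at most $r$ such bonds therefore has

$$
q_i\le r\sqrt T+2e^{-0.02/T},
$$

and its entropy tends to zero.

The graph converges locally to a Poisson Galton–Watson tree. In that tree an infinite cluster almost surely contains a site of degree one, and every such site is pinned. Letting $r\to\infty$ proves the first statement. It also shows that only finite trees need be considered in the second.

A cluster of $n$ sites meets three or more marked bonds with probability at most $(\epsilon n)^3$. The finite clusters of a supercritical Poisson tree have exponential tails, so these cases contribute $O(\epsilon^3)$.

Consider a free cluster meeting at most two marked bonds. It is not a single site, because $2a\le0.70$. Each of its leaves must carry a marked bond, so it is a path with one marked bond at each end. Its end bonds must be strong, since otherwise an end site has total strength at most $0.70$. It is therefore a bridge. ∎

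### 5.4. Favouring either order

**Lemma 6.** *There are absolute constants $c,C>0$ such that:*

*(a) for $a=0.15$,*
$$s_S^-\ge c\,\eta\,\epsilon^2e^{-4\rho},\qquad s_D^+=O(\epsilon^3);$$

*(b) for $a=0.35$,*
$$s_D^-\ge c\,\eta^2\epsilon^2e^{-2\rho},\qquad s_S^+\le Cd^{-1/2}\epsilon^2e^{-2\rho}+O(\epsilon^3).$$

*Proof.* Both lower bounds use a two-site bridge $\{i,j\}$, joined by its marked bonds to sites $k$ and $l$:

$$
k\ \overset{a}{\text{———}}\ i\ \overset{\text{strong}}{\text{———}}\ j\ \overset{a}{\text{———}}\ l,\qquad(b_k,b_i,b_j,b_l)=(+,-,+,-). \tag{13}
$$

Suppose a ground state has $\sigma_k=+1$ and $\sigma_l=-1$. The fields on $i$ and $j$ are then $-(h-a)$ and $h-a$. In both lower bounds $0<h-a\le0.66$, which is less than the strong bond. So $\sigma_i=\sigma_j$, and the pair can be reversed at no cost. Disjoint copies of (13) can be reversed independently, and each contributes $\log2$ to the logarithm in (12).

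*Part (a).* Isolated components of the form (13) have density at least a constant times $\eta\epsilon^2e^{-4\rho}$. In every ground state their end spins follow $b$. This gives the bound on $s_S^-$.

For $X=D$ the ends of any bridge are pinned, because $0.71+0.15<0.98$. Hence no bridge is free. Lemma 5, subadditivity of entropy and (12) give $s_D^+=O(\epsilon^3)$.

*Part (b), lower bound.* Let $h\in I_D$. Extend (13) by a strong bond from $l$ to a fifth site $l'$ with $b_{l'}=-1$. Require all further bonds at $k,l,l'$ to be weak. These structures are disjoint, and their density is at least an absolute constant times $\eta^2\epsilon^2e^{-2\rho}$.

Condition on one such structure and delete its five sites. Let $\sigma^+$ be the largest ground state of the remainder in an extra uniform field $2/d$. Let $\sigma^-$ be the smallest ground state in an extra uniform field $-2/d$. By the last paragraph of section 5.1, both have magnetisation within $0.005$ of $0.8$ with probability tending to one.

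With probability $1-o(1)$ the weak neighbours of $k,l,l'$ are distinct, so each receives a field of size at most $2/d$ from the deleted sites. By monotonicity, every ground state of the full system then lies between $\sigma^-$ and $\sigma^+$ on the remainder.

The weak bonds at $k,l,l'$ are independent of $\sigma^\pm$. The field that $\sigma^\pm$ exerts through them on any one of these sites has mean $m(\sigma^\pm)+o(1)$ and variance at most $4/(3d)$. By Chebyshev's inequality, for large $d$ there is probability at least $1/2$ that all three weak fields lie in $[0.79,0.81]$ in every ground state.

On this event $\sigma_k=+1$. Apart from their mutual bond, the fields on $l$ and $l'$ are at most

$$
-0.99+0.81+0.35=0.17\qquad\text{and}\qquad-0.99+0.81=-0.18
$$

respectively. Their sum is negative and each is less than $0.70$, so $\sigma_l=\sigma_{l'}=-1$. The pair $\{i,j\}$ can therefore be reversed, which gives the bound on $s_D^-$.

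*Part (b), upper bound.* Let $h\in I_S$. The fraction of sites in bridges of three or more sites is at most

$$
\sum_{n\ge3}n\,\epsilon^2\eta^2\rho^{\,n-3}e^{-n\rho}\le C\epsilon^2e^{-3\rho}.
$$

Two-site bridges have density at most $\eta\epsilon^2e^{-2\rho}$. Those adjacent to another two-site bridge have density $O(\epsilon^3)$. By Lemma 5 and the chain rule, it remains to bound $\mathrm{Ent}(\sigma_i,\sigma_j\mid\sigma_k,\sigma_l)$ for the other two-site bridges, now with arbitrary signs $b$.

Given $\sigma_k$ and $\sigma_l$, each of the two fields has size $h+a\in[1.14,1.16]$ or $h-a\in[0.44,0.46]$. If the fields have the same sign, or both are large, the spins follow them. If they are opposite and only one is large, both spins follow the large one. In these cases the optimum is unique with a uniform gap, so the conditional entropy vanishes as $T\to0$.

In the remaining case the fields are small and opposite. Call this event $E$. It forces $\sigma_k\ne\sigma_l$, and given $E$ the configuration $\sigma_i=\sigma_j=+1$ has probability at least $1/4$. Let $\langle\cdot\rangle'$ refer to the system with $i,j$ deleted. Conditioning on $\sigma_i=\sigma_j=+1$ adds positive fields to that system, so monotonicity gives

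$$
\langle\mathbf 1_E\rangle\le4\,\big\langle\mathbf 1_{\sigma_k=-1}+\mathbf 1_{\sigma_l=-1}\big\rangle'.
$$

The sites $k,l$ are uniform and independent of the system with $i,j$ deleted. So the right side has mean $8\,\mathbb E\langle w\rangle'$, where $w$ is the fraction of negative spins.

The all-plus configuration $\mathbf 1$ satisfies every bond. In comparing $\sigma$ with $\mathbf 1$ we may therefore discard all but the weak bonds. The last paragraph of section 5.1, with convexity, then gives

$$
\mathcal H^h(\sigma)-\mathcal H^h(\mathbf 1)\ge N\big(0.018\,w-6d^{-1/2}-o(1)\big).
$$

The Gibbs mean of the left side is at most $NT\log2$. Hence $\mathbb E\langle w\rangle'\le C(d^{-1/2}+T)+o(1)$. Summing the contributions, and using $e^{-\rho}\le d^{-1/2}$, proves the bound on $s_S^+$. ∎

### 5.5. Proof of Theorem 3

Take $d$ large enough that $Cd^{-1/2}<c\eta^2$. By the choice of $J_*$, we have $\Delta_N(0,\cdot)\to0$. Lemma 6 therefore shows that, for every small enough $\epsilon$ and then every small enough $T$,

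$$
\limsup_N\Delta_N(T,\nu+\epsilon\delta_{0.15})<0,\qquad\liminf_N\Delta_N(T,\nu+\epsilon\delta_{0.35})>0. \tag{14}
$$

Let $\nu^{(0)}$ have no adjustable part. Put $a_n=0.15$ for odd $n$ and $a_n=0.35$ for even $n$. Given $\nu^{(n-1)}$ with bounded density, and positive numbers $g_1,\dots,g_{n-1}$, proceed as follows.

1. Choose $\epsilon_n<2^{-n}\eta$ small enough for (14), and such that $C_0\epsilon_n<2^{-n-1}g_k$ for all $k<n$.
2. Choose $T_n$ from the given sequence, less than half of any earlier choice and small enough for section 5.1 and (14). Then
$$
g_n=\liminf_N\,(-1)^n\Delta_N\big(T_n,\nu^{(n-1)}+\epsilon_n\delta_{a_n}\big)>0 .
$$
3. Spread the new atom uniformly over $[a_n-\zeta_n,a_n]$, where $0<\zeta_n<0.01$ and $C_0\zeta_n<g_n/4$. This defines $\nu^{(n)}$, which again has bounded density.

The measures $\nu^{(n)}$ increase to an admissible, absolutely continuous measure $\nu$. By (11), for every $n$,

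$$
\liminf_N\,(-1)^n\Delta_N(T_n,\nu)\ge g_n-C_0\zeta_n-C_0\sum_{k>n}\epsilon_k\ge g_n/2 .
$$

With $J_0=J_*(\nu)$, the equilibrium at $T_n$ therefore lies within $0.005$ of $\pm V_S$ for odd $n$, and within $0.005$ of $\pm V_D$ for even $n$. ∎

The tuning of $J_0$ cannot be avoided. For bounded positive bonds, Appendix B and maximisation over $h$ show that the ground state energy of (1) has a limit, which is concave in $J_0$. The free energy is within $T\log2$ of the ground state energy, and its derivative in $J_0$ is $-\mathbb E\langle\bar m^2\rangle/2$. So $\mathbb E\langle\bar m^2\rangle$ has a zero temperature limit for all but countably many $J_0$.

## 6. Conclusion

For unaligned ferromagnets at critical mixing, no general statement of dense dominance can extend below $T_*\approx0.651\,T_c$. For bounded bonds with $v\to0$, dominance holds on every compact interval between $T_*$ and $T_c$. Even this rule is lost once a few antiferromagnetic bonds are admitted. At low temperature, the competition between two unfrustrated subsystems need never be settled, and the limit left open in [1] can fail to exist.

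Two restrictions remain. Theorem 1(a) requires small $v$, so it does not cover the case $\rho=2$ simulated in [1], and we have not shown that $T_*$ serves for every ferromagnetic bond distribution. Theorem 3 uses partial alignment to pin the leaves of the graph in both states. We do not know whether infinitely many reversals can occur at zero field when $\bar b=0$.

## Appendix A. Pair correlations along the interpolation

We prove (8). Constants are uniform in $t$ and over the compact set of temperatures.

By (2) and $|x-\tanh x|\le x^2$, we have $|\int x\,d\nu_t-t|\le v$. Also

$$
\frac N2(m^2+\bar m^2)=\frac{N_+^2u_+^2+N_-^2u_-^2}N .
$$

Hence, by (4), the quantity

$$
R=\max_\sigma\Big|\mathcal H_t(\sigma)+\tfrac12\big(N_+u_+^2+N_-u_-^2\big)\Big|
$$

satisfies $\mathbb ER\le(3\sqrt v+o(1))N$. Up to the error $R$, the system consists of two independent Curie–Weiss models.

The Curie–Weiss exponent has nondegenerate global maxima at $\pm m_0$ and no others. Put $W=\sum_\pm(|u_\pm|-m_0)^2$. Stirling's formula gives

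$$
\langle\mathbf 1_{W\ge w}\rangle\le\exp[-cNw+C(R+\log N)], \tag{A.1}
$$

both for the full Gibbs measure and for its restrictions to $\Omega_S$ and $\Omega_D$. Since $R$ self-averages, $W\le C\sqrt v$ at equilibrium, as used in section 3. Integrating (A.1) also gives $N\langle W\rangle\le C(R+\log N)$.

Let $\mu$ be the Gibbs measure restricted to $\Omega_S$, and let $P$ be the product measure with all means equal to $m_0$. Since $P(\sigma)\propto\exp(\beta m_0\sum_i\sigma_i)$, completing the square shows that

$$
\log\frac{\mu(\sigma)}{P(\sigma)}\le\frac{\beta N}2W+2\beta R-\log P(\Omega_S)\qquad(\sigma\in\Omega_S).
$$

As $P(\Omega_S)\to1$, the relative entropy of $\mu$ with respect to $P$ is at most $C(R+\log N)$.

Relative entropy with respect to a product measure is superadditive over disjoint sets of sites. Apply this to a uniformly random pairing of the sites. The mean relative entropy of a two-site marginal is then at most $C\sqrt v+o(1)$. Pinsker's inequality gives $\mathbb E|c_S-M|\le Cv^{1/4}+o(1)$. The argument on $\Omega_D$ is identical, with means $b_im_0$. ∎

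## Appendix B. Convergence of the ground state energy

That minimum cuts of sparse graphs can be approximated locally is known [11]. We include a short proof of the form needed here. For $x_e\ge0$,

$$
\max_\sigma\big[-\mathcal H^h(\sigma)\big]=\max_{s\in[-1,1]^N}\Big[\sum_ex_e\big(1-|s_i-s_j|\big)+h\sum_ib_is_i\Big].
$$

The two objectives agree on spin configurations. Conversely, the rounding $\sigma_i=\operatorname{sign}(s_i-U)$, with a single $U$ uniform on $[-1,1]$, reproduces the right-hand objective on average.

Delete the bonds at sites of degree greater than $\ell$. The expected cost per site tends to zero as $\ell\to\infty$, uniformly in $N$. The objective is concave, its supergradients now have norm at most $C_\ell\sqrt N$, and its domain has radius $\sqrt N$.

Run $r$ steps of projected supergradient ascent from zero, with step size $1/(C_\ell\sqrt r)$. By the standard convergence bound, the average of the iterates has value within $C_\ell N/\sqrt r$ of the maximum. Each of its coordinates is a fixed function of a neighbourhood of bounded radius. Its expected value per site therefore converges, by local convergence of the graph.

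Letting $r\to\infty$ and then $\ell\to\infty$ shows that $f_N(0,h)$ converges. These functions are 1-Lipschitz in $h$, so the convergence is uniform on bounded intervals. ∎
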